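# A private convolution theorem, attained by recursive subsample-and-aggregate

Claude

*Autonomous unpublished manuscript*

## Abstract

The private modified winsorized mean of Ramsay and Spicker (2025) is an aggregator for subsample-and-aggregate that needs only two moments. We ask which limit laws this estimator, or any other differentially private mean, can have in that generality. Suppose that a private mean has a $\sqrt n$ limit law at every distribution with finite variance. We show that, generically, this law is the efficient Gaussian convolved with a noise law that puts mass at least $\exp\{-C(1+|x|)^p\}$ near every point $x$. Here $p=2$ under pure differential privacy and $p=4$ under zero-concentrated differential privacy. Conversely, every such noise law is attainable, at every privacy budget, for every asymptotically linear estimator supplied as a black box. The construction winsorizes recursively over all subsample sizes, and needs no input bounds and no rate for the bias. With $q>2$ moments and a correspondingly small remainder, it stays within $O_P(n^{-1+1/q})$ of the nonprivate estimator, with the best possible tail exponent.

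## 1 Introduction

Subsample-and-aggregate (Nissim et al., 2007) privatizes a statistic by evaluating it on disjoint blocks of data and releasing a private average of the results. Its main statistical justification is a theorem of Smith (2011). If an asymptotically normal estimator has bias $O(1/n)$, a bounded standardized third moment and a bounded range, then a winsorized aggregator reproduces its limit law.

Ramsay and Spicker (2025) proposed the private modified winsorized (PMW) mean as an aggregator that works with two moments and loose input bounds. Their guarantees are deviation bounds, which do not identify a limit law, and their choice of subsample size depends on the bias of the statistic. This raises the following question.

> With two moments and no information about the bias, what limit laws can a private estimator have?

We give a complete description of the noise laws that can occur. The description does not depend on the privacy budget, but it does depend on the notion of privacy. The noise can be arbitrarily small, and can even vanish with probability $0.99$. It must, however, reach every part of the space. Under pure differential privacy, Gaussian tails are exactly the lightest possible. Under zero-concentrated differential privacy, the lightest tails are of the form $\exp(-C|x|^4)$.

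### 1.1 Related work

Private estimators with the nonprivate limit law are known under conditions stronger than finite variance. Besides Smith (2008, 2011), examples include M-estimators with bounded influence (Avella-Medina, 2021) and means of subexponential data (Chen et al., 2026). In smooth problems, the exponential mechanism produces asymptotically Gaussian noise of order $n^{-1/2}$ (Wang et al., 2015; Awan et al., 2019). These results compute the limit laws of particular mechanisms. We know of no earlier description of all attainable noise laws under two moments.

With $q$ moments, the minimax cost of privacy has order $n^{-1+1/q}$ (Barber and Duchi, 2014; Kamath et al., 2020). Dong and Yi (2021) obtain nearly this rate without input bounds. The lower bounds plant a few distant observations, as do those of Chaudhuri and Hsu (2012), and we use the same device. A minimax bound may use a different distribution for each $n$, so it does not by itself restrict limit laws at a fixed distribution. We bridge this gap with the convolution theorem of Hájek (1970) and a Baire category argument of the kind used by Putter and van Zwet (1996).

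Several black-box methods avoid small subsamples (Cummings and Durfee, 2020; Linder et al., 2025; Steinke and Steinke, 2025; Afzali et al., 2026; Brown et al., 2026). They aim at accuracy for arbitrary or monotone statistics. In that generality, using nearly the full sample requires many evaluations of the statistic. Our construction exploits asymptotic linearity, and passes each observation to the statistic at most $\log_2 n$ times. The idea of recursively projecting a statistic toward its values on subsets is due to Cummings and Durfee (2020). Comparing a block with its two halves is standard in multilevel Monte Carlo (Giles, 2015). One step of our algorithm follows propose-test-release (Dwork and Lei, 2009).

### 1.2 Contributions

(i) We prove a convolution theorem for private means under two moments, together with its converse (Theorem 1). (ii) We construct deterministic statistics of small global sensitivity that equal a given asymptotically linear estimator with probability tending to one (Theorem 2). (iii) We use them to attain every admissible noise law for every such estimator, and we find the optimal tail exponent for every moment order $q\ge2$ (Theorem 3). (iv) We give an explicit, purely private mechanism whose limiting noise is Gaussian with arbitrarily small variance (Proposition 2).

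All accuracy statements are asymptotic, in fixed dimension, and for uncontaminated data.

## 2 Preliminary material

### 2.1 Problem statement

Let $|\cdot|$ be the supremum norm on $\mathbb R^d$. Write $\langle x\rangle=1+|x|$ and $D(x,h)=\{y:|y-x|\le h\}$. Fix $q\ge2$ and set
$$\gamma=1-1/q.$$
The main case is $q=2$, for which $\gamma=1/2$.

A statistic $T$ is a measurable $\mathbb R^d$-valued function defined on datasets of every size. We write $T_n=T(X_1,\dots,X_n)$.

**Condition 1.** The observations $X_1,X_2,\dots$ are independent with common law $F$. There are $\theta\in\mathbb R^d$ and a function $\psi$, with $\mathbb E\psi(X_1)=0$ and $\mathbb E|\psi(X_1)|^q<\infty$, such that
$$T_n=\theta+\frac1n\sum_{l=1}^n\psi(X_l)+R_n,\qquad n^\gamma R_n\to0\ \text{ in probability}.$$

For $q=2$, this is the usual definition of asymptotic linearity. No moments of $T_n$ are assumed, and our algorithms are given no information about $\theta$, $\psi$ or $R_n$. The sample mean $\bar X_n$ satisfies Condition 1 whenever $F$ has $q$ moments.

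### 2.2 Differential privacy

Two datasets of size $n$ are adjacent if they differ in one entry. Let $P$ and $P'$ be the output laws of a mechanism on an arbitrary pair of adjacent datasets. The mechanism satisfies $\varepsilon$-pure differential privacy (PDP) if $P'\le e^\varepsilon P$ (Dwork et al., 2006). It satisfies $\rho$-zero-concentrated differential privacy (zCDP) if the Rényi divergences obey $\mathrm D_\alpha(P'\|P)\le\alpha\rho$ for all $\alpha>1$ (Bun and Steinke, 2016).

We treat the two notions together. The word *private* refers to either one, with a budget $b\in\{\varepsilon,\rho\}$ that does not depend on $n$. Set
$$\kappa=1\ \text{ for PDP},\qquad \kappa=2\ \text{ for zCDP},\qquad p=\kappa/\gamma .$$
The global sensitivity $\mathrm{GS}(S)$ is the supremum of $|S(\mathbf x)-S(\mathbf x')|$ over adjacent datasets. We use the following standard facts.

**Proposition 1.**

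1. Privacy is preserved by post-processing, and budgets add under adaptive composition.
2. Suppose $\mathrm{GS}(S)\le\Delta$. Adding independent Laplace noise of scale $d\Delta/\varepsilon$ to each coordinate of $S$ gives $\varepsilon$-PDP. Adding Gaussian noise of standard deviation $\Delta\sqrt{d/(2\rho)}$ gives $\rho$-zCDP.
3. If two datasets differ in at most $m$ entries, then their output laws satisfy $P(A)\ge\exp(-2bm^\kappa)P'(A)^2$ for every event $A$.

The last item is group privacy. For zCDP, it follows from $\mathrm D_2(P'\|P)\le2\rho m^2$ and the Cauchy–Schwarz inequality.

### 2.3 Generic distributions and admissible noise

Let $\mathcal F_q$ be the set of laws on $\mathbb R^d$ with finite $q$th moment, equipped with the complete metric
$$\|F-G\|=\int(1+|x|^q)\,d|F-G|(x).$$
A property holds for *generic* $F$ if it holds on a countable intersection of dense open subsets of $\mathcal F_q$. By Baire's theorem, such an intersection is dense. We write $\mu_F$ and $\Sigma_F$ for the mean and covariance of $F$.

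**Definition 1.** A law $\nu$ on $\mathbb R^d$ belongs to $\mathcal A_p$ if, for every $h>0$, there is $C<\infty$ such that
$$\nu(D(x,h))\ge\exp(-C\langle x\rangle^p)\qquad\text{for all }x\in\mathbb R^d.$$

The law with density proportional to $\exp(-|x|^a)$ belongs to $\mathcal A_p$ exactly when $a\le p$. The class $\mathcal A_2$ contains every nonsingular Gaussian law, as well as $(1-\tau)\delta_0+\tau\mathcal N(0,I)$ for $0<\tau\le1$. A law that misses a nonempty open set belongs to no $\mathcal A_p$.

## 3 A private convolution theorem

Our main result concerns the mean under two moments.

**Theorem 1.**

(i) Let $\tilde\mu_n$ be private estimators such that $\sqrt n(\tilde\mu_n-\mu_F)$ converges in law, to $L_F$ say, for every $F\in\mathcal F_2$. Then, for generic $F\in\mathcal F_2$,
$$L_F=\mathcal N(0,\Sigma_F)*\nu_F\qquad\text{with }\nu_F\in\mathcal A_{2\kappa}.$$

(ii) For every $\nu\in\mathcal A_{2\kappa}$ and every budget, there are private estimators with $L_F=\mathcal N(0,\Sigma_F)*\nu$ for all $F\in\mathcal F_2$.

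A Gaussian characteristic function has no zeros, so $L_F$ determines $\nu_F$. It follows that *a private mean can have the limit $\mathcal N(0,\Sigma_F)*\nu$ at every $F\in\mathcal F_2$ if and only if $\nu\in\mathcal A_2$ under PDP, or $\nu\in\mathcal A_4$ under zCDP.*

Part (i) is proved in Appendix A, and part (ii) follows from Theorem 3(i). The exponents have a simple source. Moving $r$ observations to the point $x\sqrt n/r$ shifts the sample mean by about $x/\sqrt n$, and changes the second moment by about $|x|^2/r$. At a generic $F$, the estimator must follow this shift once $r$ is a large multiple of $|x|^2$. Group privacy then forces it to make the same move on the unchanged data with probability at least $\exp(-Cr^\kappa)$.

**Remark 1 (The PMW mean).** Theorem 1 applies to the PDP version of the PMW mean with a fixed total budget, however its clipping proportion, grid and input bounds vary with $n$. Either it has no $\sqrt n$ limit law at some $F\in\mathcal F_2$, or its limiting variance is generically larger than that of the sample mean in every direction.

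**Remark 2 (Approximate privacy).** Part (i) also holds, with $\kappa=1$, under $(\varepsilon,\delta_n)$-differential privacy whenever $\delta_n\to0$ (see Appendix A). This relaxation therefore permits exactly the same noise laws as PDP.

**Remark 3 (On genericity).** Exceptional distributions cannot be excluded. Hodges' modification, which outputs $0$ when $|\tilde\mu_n|\le n^{-1/4}$, is post-processing and gives $L_F=\delta_0$ whenever $\mu_F=0$.

## 4 Recursive subsample-and-aggregate

Small blocks give an aggregate with low sensitivity, and large blocks give one with low bias. We use all block sizes, allowing each block to make a winsorized correction to the values of its two halves.

Let $n\ge3$ and $k_i=n2^{-i}$. Let $I$ and $J$ be the largest integers with $k_I\ge\log n$ and $k_J\ge\sqrt n$. For $0\le i\le I$, let $\mathcal B_i$ consist of the blocks
$$\{\lfloor(a-1)k_i\rfloor+1,\dots,\lfloor ak_i\rfloor\},\qquad a=1,\dots,2^i.$$
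The size $n_B$ of a block $B\in\mathcal B_i$ is within one of $k_i$. For $i<I$, the block $B$ is the union of two blocks $B',B''\in\mathcal B_{i+1}$. Write $X_B$ for the observations in $B$. Let $\phi_c$ clip each coordinate to $[-c,c]$, and set
$$c_i=k_i^{1/q}\vee(\sqrt n\,k_i)^{1/(2q)}.$$
In particular, $c_j=k_j^{1/q}$ for $j\le J$.

**Definition 2.** Put $\Gamma(B)=0$ for $B\in\mathcal B_I$. For $B\in\mathcal B_i$ with $i<I$, put
$$\Gamma(B)=\Gamma(B')+\Gamma(B'')+\phi_{c_i}\big(n_BT(X_B)-\Gamma(B')-\Gamma(B'')\big).$$
For $0\le j\le J$, define
$$\bar S_j=\frac1n\sum_{B\in\mathcal B_j}\Gamma(B),\qquad S_j=\bar S_j+\phi_{c_j/n}(T_n-\bar S_j).$$
Set $S_j=0$ for $j>J$. We call the $S_j$ the *recursively winsorized statistics*.

Computing all of them takes at most $n/\log n$ evaluations of $T$, on blocks of total size at most $n\log_2n$. Define
$$\Omega_n=\max_{0\le j\le J}k_j^\gamma\,|\bar S_j-T_n|,\qquad K=2+\frac{2}{1-2^{-1/(2q)}}.$$

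**Theorem 2.** Let $T$ be any statistic.

(i) For all $j\ge0$, $\mathrm{GS}(S_j)\le K2^{-j/q}n^{-\gamma}$.

(ii) For $j\le J$, we have $|S_j-T_n|\le\Omega_n2^{j\gamma}n^{-\gamma}$, and $S_j=T_n$ whenever $\Omega_n\le2^{-j}$.

(iii) Under Condition 1, $\Omega_n\to0$ in probability.

The proof is in Appendix B. Condition 1 allows $T$ to be arbitrarily wrong on a fraction of the blocks that tends to zero arbitrarily slowly, so a union bound is unavailable. The proof shows instead that errors made on small blocks are repaired on larger ones.

We can now state the general result.

**Theorem 3.**

(i) For every $\nu\in\mathcal A_p$ and every budget, there is an algorithm that uses $T$ and the data only through $(S_j)$ and has the following properties. Its output $\tilde T_n$ is private for every statistic $T$. Under Condition 1,
$$\tilde T_n=T_n+n^{-\gamma}\{W+o_P(1)\},$$
where $W\sim\nu$ is independent of the data.

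(ii) Let $\tilde\mu_n$ be private, and suppose that $n^\gamma(\tilde\mu_n-\bar X_n)\Rightarrow\nu_F$ for every $F\in\mathcal F_q$. Put $\iota=1-1/(2\gamma)\in[0,1/2)$. Then, for generic $F\in\mathcal F_q$ and every $h>0$, there is $C<\infty$ such that
$$\nu_F\big(D(x,h\langle x\rangle^{\iota})\big)\ge\exp(-C\langle x\rangle^p)\qquad\text{for all }x.\tag{1}$$

Part (i) is proved in Appendix C, and part (ii) in Appendix A. Taking $q=2$ and $T_n=\bar X_n$ in part (i) gives Theorem 1(ii).

**Remark 4 (More than two moments).** For $q=2$, condition (1) is the definition of $\mathcal A_p$. For $q>2$ it involves larger balls, so we do not obtain a full characterization. The rate and the tail exponent are still sharp. The limit $\delta_0$ is impossible, and the density proportional to $\exp(-|x|^a)$ is attainable exactly when $a\le\kappa q/(q-1)$.

**Remark 5 (On the subsample size).** For a smooth estimator, using a single block size $k$ typically gives bias of order $1/k$ and noise of order $\sqrt k/n$. Their sum is at least of order $n^{-2/3}$. If $R_n=O_P(1/n)$, then Condition 1 holds for every $q\ge2$ with $\mathbb E|\psi|^q<\infty$. Theorem 3 thus improves on $n^{-2/3}$ as soon as $q>3$, with no block size to choose.

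## 5 Two more practical estimators

The algorithm behind Theorem 3 handles arbitrary $\nu\in\mathcal A_p$, and we make no claim about its running time. Two cases have simple forms.

First, apply the Laplace or Gaussian mechanism to $S_j$ for a fixed $j$. By Theorem 2, with probability tending to one, the output is exactly $T_n$ plus independent noise of order $2^{-j/q}n^{-\gamma}$.

Second, the boundary case of Gaussian noise under PDP is attained by an exponential mechanism (McSherry and Talwar, 2007). Take $q=2$ and $\tau>0$. For $v\in\mathbb R^d$, let $j(v)$ be the least $j\ge0$ with $K2^{-j/2}\|v\|_1\le\varepsilon/2$. Define the convex function
$$\Psi(y)=\sup_{v:\,j(v)\le J}\Big\{v^\top\big(y-\sqrt n\,S_{j(v)}\big)-\frac{\tau^2}2\|v\|_2^2\Big\}.$$

**Proposition 2.** Draw $Y$ from the density proportional to $e^{-\Psi}$, and put $\tilde T_n=Y/\sqrt n$. Then $\tilde T_n$ is $\varepsilon$-PDP. Under Condition 1,
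$$\sqrt n(\tilde T_n-\theta)\Rightarrow\mathcal N\big(0,\ \mathbb E\psi\psi^\top+\tau^2I\big).$$

The proof is in Appendix D. Thus, if an arbitrarily small increase in variance is allowed, Smith's theorem holds for all asymptotically linear estimators, without its bias, third-moment and range conditions.

## Appendix A. Proofs of Theorems 1(i) and 3(ii)

We use three lemmas. The first is the classical Baire–Osgood theorem.

**Lemma 1.** Let $f_n$ be continuous maps from $\mathcal F_q$ to a metric space, converging pointwise to $f$. Then, for generic $F$, we have $f_n(F_n)\to f(F)$ whenever $F_n\to F$.

*Proof.* Let $E_{l,m}$ be the set of $F$ such that $\mathrm{dist}(f_n(F),f_{n'}(F))\le1/l$ for all $n,n'\ge m$. For each $l$, these closed sets cover $\mathcal F_q$. By Baire's theorem, the union $O_l$ of their interiors is open and dense.

Let $F\in\bigcap_lO_l$ and $F_n\to F$. Given $l$, choose $m$ with $F$ in the interior of $E_{l,m}$. For large $n$,
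$$\mathrm{dist}(f_n(F_n),f(F))\le 2/l+\mathrm{dist}(f_m(F_n),f_m(F)).$$
The last term tends to zero. ∎

The second lemma is Hájek's theorem along a moving sequence of laws. We follow the characteristic function proof in Bickel et al. (1993).

**Lemma 2.** Suppose that $\sqrt n(\tilde\mu_n-\mu_{F_n})\Rightarrow L$ under every sequence $F_n\to F$ in $\mathcal F_2$. Then $L=\mathcal N(0,\Sigma_F)*\nu$ for some law $\nu$, and $\sqrt n(\tilde\mu_n-\bar X_n)\Rightarrow\nu$ under every such sequence.

*Proof.* Fix $F_n\to F$ and write $\Sigma=\Sigma_F$. Put
$$U_n=\sqrt n(\tilde\mu_n-\mu_{F_n}),\qquad Z_n=\sqrt n(\bar X_n-\mu_{F_n}).$$
The function $|x|^2$ is uniformly integrable under $(F_n)$, so Lindeberg's theorem gives $Z_n\Rightarrow\mathcal N(0,\Sigma)$. The pair $(U_n,Z_n)$ is tight. Let $(U,Z)$ be any of its subsequential limits.

For $a\in\mathbb R^d$, let $h_n(x)$ be $a^\top x\,\mathbf 1\{|x|\le n^{1/4}\}$ minus its mean under $F_n$. Since $\sup|h_n|/\sqrt n\to0$, the formula $dG_n=(1+h_n/\sqrt n)\,dF_n$ defines a law for large $n$, and $G_n\to F$. Uniform integrability gives
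$$\mathbb E_{F_n}\{h_n(X)-a^\top(X-\mu_{F_n})\}^2\to0.$$
Hence $\sqrt n(\mu_{G_n}-\mu_{F_n})\to\Sigma a$. By a Taylor expansion and the law of large numbers, under $F_n$,
$$\prod_{l=1}^n\{1+h_n(X_l)/\sqrt n\}=\exp\{a^\top Z_n-a^\top\Sigma a/2+o_P(1)\}.$$
These likelihood ratios and their limit all have mean one, so they are uniformly integrable. Applying the hypothesis to $G_n$, we find that the characteristic function of $L$ satisfies
$$\hat L(v)=\mathbb E\exp\{iv^\top(U-\Sigma a)+a^\top Z-a^\top\Sigma a/2\}\qquad\text{for all }a\in\mathbb R^d.$$
The right side is an entire function of $a$, so we may take $a=-iv$. This gives
$$\hat L(v)=e^{-v^\top\Sigma v/2}\,\mathbb Ee^{iv^\top(U-Z)}.$$
The law $\nu$ of $U-Z$ is therefore determined by $L$ and $\Sigma$. In particular, it depends on neither the subsequence nor $(F_n)$. ∎

Privacy enters only in the third lemma.

**Lemma 3.** Let $\tilde\mu_n$ be private. Suppose that $\Delta_n=n^\gamma(\tilde\mu_n-\bar X_n)\Rightarrow\nu$ under every sequence $F_n\to F$ in $\mathcal F_q$. Then $\nu$ satisfies (1).

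*Proof.* Fix $h>0$ and a point $x_0$ in the support of $\nu$. Put $4a=\nu\{y:|y-x_0|<h/2\}>0$. There are $\eta>0$ and $n_0$ such that
$$\Pr\nolimits_G(|\Delta_n-x_0|<h/2)\ge3a\qquad\text{whenever }\|G-F\|\le\eta\text{ and }n\ge n_0.\tag{2}$$
Otherwise, some sequence $F_n\to F$ would contradict the portmanteau theorem. Choose $C_0\ge1/a$ so large that
$$\langle x_0\rangle^qC_0^{1-q}<\eta\qquad\text{and}\qquad\langle x_0\rangle/\sqrt{aC_0}\le h/4.$$

Now fix $x$. Put $v=x-x_0$ and $r=C_0\langle x\rangle^{1/\gamma}$, and note that $|v|\le\langle x_0\rangle\langle x\rangle$. Let $\mathbf X$ be a sample from $F$ of size $n\ge r$. Form $\mathbf X'$ by replacing each entry, independently with probability $r/n$, by the point $vn^{1/q}/r$. Then $\mathbf X'$ is a sample from a law $G_n$. Since $(q-1)/\gamma=q$,
$$\limsup_n\|G_n-F\|\le|v|^qr^{1-q}\le\langle x_0\rangle^qC_0^{1-q}<\eta.$$
Thus (2) applies to $\mathbf X'$ for large $n$.

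Let $M$ be the number of replaced entries. Then
$$n^\gamma(\bar X_n'-\bar X_n)=vM/r+o_P(1).$$
By Chebyshev's inequality, $|M-r|\le\sqrt{r/a}$ with probability at least $1-a$. On that event, $M\le2r$ and
$$|vM/r-v|\le|v|/\sqrt{ar}\le h\langle x\rangle^\iota/4.$$
For large $n$, the $o_P(1)$ term is at most $h/4$ with probability at least $1-a$. Define
$$A(\mathbf X)=\{y:n^\gamma(y-\bar X_n)\in D(x,h\langle x\rangle^\iota)\}.$$
Combining these bounds with (2) gives, for large $n$,
$$\Pr\{M\le2r,\ \tilde\mu_n(\mathbf X')\in A(\mathbf X)\}\ge a.$$

Apply group privacy conditionally on $(\mathbf X,\mathbf X',M)$, and then use Jensen's inequality. This yields
$$\Pr\{\tilde\mu_n(\mathbf X)\in A(\mathbf X)\}\ge a^2\exp\{-2b(2r)^\kappa\}.$$
The ball is closed, so the portmanteau theorem gives
$$\nu\big(D(x,h\langle x\rangle^\iota)\big)\ge a^2\exp\{-2b(2C_0)^\kappa\langle x\rangle^p\}.$$
Neither $a$ nor $C_0$ depends on $x$, which proves (1). ∎

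*Proof of Theorems 1(i) and 3(ii).* For fixed $n$, the laws of $\sqrt n(\tilde\mu_n-\mu_F)$ and of $\Delta_n$ are continuous functions of $F$ in the Prokhorov metric. Indeed, both $\mu_F$ and the law of the sample, taken in total variation, are continuous in $F$. Theorem 3(ii) now follows from Lemmas 1 and 3. Theorem 1(i) follows from Lemmas 1, 2 and 3 with $q=2$, where $\iota=0$. ∎

For Remark 2, group privacy takes the form $P(A)\ge e^{-m\varepsilon}P'(A)-m\delta_n$. The last term vanishes in the proof of Lemma 3, because $r$ is fixed as $n\to\infty$.

## Appendix B. Proof of Theorem 2

Put $g=2^{1/(2q)}$, so that $c_i\ge g\,c_{i+1}$.

*Part (i).* Let $j\le J$. The quantity $n\bar S_j$ is the sum of the clipped corrections over all blocks at depths $j,\dots,I-1$. Each correction depends only on the observations in its block. Changing one observation therefore changes at most one correction at each depth $i$, by at most $2c_i$. Hence
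$$\mathrm{GS}(S_j)\le\frac{2c_j}n+\frac2n\sum_{i=j}^{I-1}c_i\le K\frac{c_j}n=K2^{-j/q}n^{-\gamma}.$$
For $j>J$, the statistic is constant.

*Part (ii).* We have $|S_j-T_n|\le|\bar S_j-T_n|\le\Omega_nk_j^{-\gamma}$. The last clipping step is inactive if $|\bar S_j-T_n|\le c_j/n$, and $c_j/n=2^{-j}k_j^{-\gamma}$.

*Part (iii).* We first derive a recursion for the error. For $B\in\mathcal B_i$, define
$$\Lambda(B)=\sum_{l\in B}\big[\theta+\psi(X_l)\mathbf 1\{|\psi(X_l)|^q\le k_i\}\big],\qquad e(B)=\frac{|\Gamma(B)-\Lambda(B)|}{c_i}.$$
For $i<I$, put
$$H=\Gamma(B')+\Gamma(B'')-\Lambda(B),\qquad R=n_BT(X_B)-\Lambda(B).$$
Then $\Gamma(B)-\Lambda(B)=H+\phi_{c_i}(R-H)$. Working coordinatewise, we see that
$$|H+\phi_{c_i}(-H)|=(|H|-c_i)_+,\qquad|\phi_{c_i}(R-H)-\phi_{c_i}(-H)|\le|R|\wedge2c_i.$$

Let $M(B)$ count the $l\in B$ with $|\psi(X_l)|^q>k_{i+1}$. Only these indices contribute to $\Lambda(B)-\Lambda(B')-\Lambda(B'')$, and each contributes at most $k_i^{1/q}\le c_i$. Therefore
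$$|H|\le c_{i+1}\{e(B')+e(B'')\}+c_iM(B).$$
It follows that
$$e(B)\le g^{-1}\{e(B')+e(B'')-1\}_++w(B),\qquad w(B)=M(B)+\big(|R|/c_i\wedge2\big).\tag{3}$$

Next, let $m=\lceil4q\rceil$, so that $g^m\ge4$, and let $\|\cdot\|_m$ be the $L^m$ norm. We claim that
$$w_n:=\max_B\|w(B)\|_m\to0.$$
The count $M(B)$ is binomial, with mean at most $(k_i+1)\Pr(|\psi|^q>k_i/2)$. This tends to zero uniformly in $B$, because $\mathbb E|\psi|^q<\infty$ and $k_i\ge\log n$. Hence $\|M(B)\|_m\to0$ uniformly. When $M(B)=0$, the quantity $R/n_B$ is the remainder of Condition 1 on the block $B$, and
$$|R|/c_i\le2n_B^\gamma\,|R/n_B|.$$
Since $n_B\ge\log n-1$, the bounded variable $|R|/c_i\wedge2$ tends to zero in probability uniformly in $B$. This proves the claim.

We now show that (3) is a contraction. For $x,y\ge0$,
$$(x+y-1)_+\le\max(x,y,xy).$$
The variables $e(B')$ and $e(B'')$ are independent. If both have $L^m$ norm at most $a\le1$, then (3) gives
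$$\|e(B)\|_m\le g^{-1}(2a^m+a^{2m})^{1/m}+w_n\le(3/4)^{1/m}a+w_n.$$
At depth $I$ we have $k_I<2\log n$, so deterministically
$$e(B)\le\ell_n:=(k_I+1)(|\theta|+k_I^{1/q})\,n^{-1/(4q)}\to0.$$
Put
$$a_n=\max\Big\{\ell_n,\ \frac{w_n}{1-(3/4)^{1/m}}\Big\},$$
which tends to zero. Once $a_n\le1$, induction from depth $I$ shows that $\|e(B)\|_m\le a_n$ for every block.

Finally, let $j\le J$. Then $k_j^\gamma c_j/n=2^{-j}$. Also, $|\psi|^q>k_j$ implies both $k_j^\gamma|\psi|\le|\psi|^q$ and $|\psi|^q>\sqrt n$. Consequently,
$$k_j^\gamma|\bar S_j-T_n|\le2^{-j}\sum_{B\in\mathcal B_j}e(B)+\frac1n\sum_{l=1}^n|\psi(X_l)|^q\,\mathbf 1\{|\psi(X_l)|^q>\sqrt n\}+n^\gamma|R_n|.$$
The last two terms do not depend on $j$ and tend to zero in probability. The first has mean at most $a_n$ and variance at most $2^{-j}a_n^2$. Its maximum over $j$ therefore has mean at most
$$a_n+\Big(\sum_{j\ge0}2^{-j}a_n^2\Big)^{1/2}=(1+\sqrt2)\,a_n\to0.\qquad∎$$

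## Appendix C. Proof of Theorem 3(i)

Write $t=n^\gamma T_n$ and $s_j=n^\gamma S_j$. By Theorem 2, $\mathrm{GS}(s_j)\le K2^{-j/q}$. For $j\le J$,
$$|s_j-t|\le\Omega_n2^{j\gamma},\qquad\text{and}\qquad s_j=t\ \text{ if }\ \Omega_n\le2^{-j}.\tag{4}$$
We first release $t$ with noise that has the optimal tail exponent. We then combine such releases to give the noise the exact law $\nu$. One supply of auxiliary randomness, independent of the data, is used for all $n$.

### C.1 Noise with light tails

A *query* has a precision $\sigma\in(0,1]$ and a budget $b'$. It runs for at most $n$ rounds. Round $l\ge1$ has two steps, each with budget $2^{-l-1}b'$.

1. **Propose.** Release $y=s_j+\zeta_l$ by the additive mechanism calibrated to sensitivity $K2^{-j/q}$. Here $j$ is the least index for which the noise satisfies $\Pr(|\zeta_l|\le\sigma)\ge2/3$.

2. **Test.** Let $\beta$ be the larger of $1$ and the noise scale required for a real statistic of sensitivity $K$. Define $\lambda$ by $\lambda(\sigma/\lambda)^{1/\gamma}=\beta$, so that $\lambda\le1$. With $Z_l$ standard Laplace (PDP) or standard Gaussian (zCDP), accept $y$ if
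$$u(y):=\max_{0\le j\le J}\{2^{j/q}|y-s_j|-\lambda2^j\}\le\beta Z_l.$$

The query returns the first accepted proposal, or $0$ if there is none. For fixed $y$, we have $\mathrm{GS}(u(y))\le K$. The query is therefore private with budget $b'$.

The corresponding *ideal query* uses the same auxiliary randomness and has no limit on the number of rounds. It proposes $t+\zeta_l$, and replaces $u(y)$ by $u^*(|y-t|)$, where
$$u^*(z)=\sup_{j\ge0}\{2^{j/q}z-\lambda2^j\}.$$

**Lemma 4.** The ideal query stops almost surely. It returns $t+N$, where $N$ depends on neither the data nor $n$, and
$$\Pr(|N|\ge\sigma z)\le28\exp(-z^p/512)\qquad\text{for all }z\ge0.\tag{5}$$
For almost every value of the auxiliary randomness, there are $\eta>0$ and $n_0$ such that the query and the ideal query agree whenever $\Omega_n\le\eta$ and $n\ge n_0$.

*Proof.* We first show that
$$\tfrac18(z/\sigma)^{1/\gamma}-1\le u^*(z)/\beta\le(z/\sigma)^{1/\gamma}.\tag{6}$$
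Put $x=z/\lambda$, so that $u^*(z)=\lambda\sup_j(2^{j/q}x-2^j)$. The $j$th term is positive only if $2^{j\gamma}<x$, in which case it is at most $x^{1/\gamma}$.

For the lower bound, recall that $1<1/\gamma\le2$. If $x\ge2$, take the largest $j$ with $2^{j\gamma}\le x/2$. The $j$th term is then at least $2^j\ge x^{1/\gamma}/8$. If $x<2$, the term $j=0$ equals $x-1\ge x^{1/\gamma}/8-1$. Since $\lambda x^{1/\gamma}=\beta(z/\sigma)^{1/\gamma}$ and $\lambda\le\beta$, this proves (6).

By (6), each ideal round accepts with probability at least $\frac23\Pr(Z_1\ge1)\ge1/10$. Summing over rounds and using (6) again,
$$\Pr(|N|\ge\sigma z)\le10\Pr(Z_1\ge z^{1/\gamma}/8-1).$$
For both noise laws, $\Pr(Z_1\ge v-1)\le\exp(1-v^\kappa/8)$ for all $v\ge0$. This gives (5).

Now fix auxiliary randomness for which the ideal query stops. Only finitely many rounds are involved. By (4), their proposals are reproduced when $n$ is large and $\Omega_n$ is small. For one such round, put $z=|\zeta_l|$, and choose $j_0$ such that
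$$2^{j/q}z-\lambda2^{j-1}<-\lambda\qquad\text{for all }j>j_0.$$
Suppose that $J\ge j_0$ and $\Omega_n\le\min(\lambda/2,2^{-j_0})$. By (4), the terms of $u$ and $u^*$ with $j\le j_0$ agree. The remaining terms of both are below $-\lambda$, and hence below the term $j=0$. Thus $u(y)=u^*(z)$, and the tests agree. ∎

### C.2 Noise with a prescribed law

Let $\mathcal Q_r$ be the partition of $\mathbb R^d$ into half-open dyadic cubes of side $2^{-r}$. Write $z_Q$ for the centre of a cube $Q$, and $[x]_r$ for the centre of the cube of $\mathcal Q_r$ containing $x$.

Since $\nu\in\mathcal A_p$, there are constants $C_r$ such that $\nu(Q)\ge\exp(-C_r\langle z_Q\rangle^p)$ for all $Q\in\mathcal Q_r$. We can therefore choose $1\ge\sigma_0\ge\sigma_1\ge\cdots$, tending to zero, such that
$$84\exp\Big\{-\frac1{512}\Big(\frac{2^{-r-4}\langle z_Q\rangle}{\sigma_{(r-2)\vee0}}\Big)^p\Big\}\le2^{-r}\nu(Q)\qquad\text{for all }r\ge1,\ Q\in\mathcal Q_r.\tag{7}$$

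The algorithm maintains an estimate $V_r$ and a target $\xi_r$ for the error $V_r-t$. It uses laws $\pi_r$, specified in Lemma 5, that depend on neither the data nor $n$. At stage $r=0,1,\dots,n$, it tosses an independent coin and makes one query with budget $2^{-r-1}b$.

- With probability $2^{-r}$, it **restarts**. It draws $\xi_r\sim\pi_r$ and sets $A_r=\langle\xi_r\rangle$. It then obtains $Y_r$ from a query of precision $\sigma_r/A_r$.
- Otherwise, it **refines**. It sets $A_r=\langle\xi_{r-1}\rangle$ and obtains $Y_r$ from a query of precision $\sigma_r/A_r$. It then draws $\xi_r\sim\nu(\cdot\mid Q_r)$, where $Q_r\in\mathcal Q_r$ is the cube containing $V_{r-1}-Y_r$.

In both cases it sets $V_r=Y_r+[\xi_r]_{r+1}$. The output is $\tilde T_n=n^{-\gamma}V_n$, which is private with budget $b$ by composition.

At a refining stage, $V_{r-1}-Y_r$ and $V_r-Y_r$ both lie in $Q_r$. Hence, whatever the query returns,
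$$|V_r-V_{r-1}|\le2^{-r}.\tag{8}$$
This bound protects the output from the late queries, which need not be accurate at a given $n$.

The *ideal run* uses ideal queries $Y_r=t+N_r$ and continues through all stages. In this run, $\xi_r$, $N_r$ and $V_r-t$ depend only on the auxiliary randomness.

**Lemma 5.** The laws $\pi_r$ can be chosen so that $\xi_r\sim\nu$ for every $r$ in the ideal run.

*Proof.* Stage $0$ always restarts, so take $\pi_0=\nu$. Let $r\ge1$, and suppose that $\pi_0,\dots,\pi_{r-1}$ have been chosen. We condition on stage $r$ being a refinement, an event independent of the earlier stages. Then
$$V_{r-1}-Y_r=[\xi_{r-1}]_r+N_{r-1}-N_r.\tag{9}$$
Let $E$ be the event that $|N_{r-1}|\vee|N_r|\ge2^{-r-2}$. Outside $E$, the cube $Q_r$ contains $\xi_{r-1}$. Therefore
$$\Pr(Q_r=Q)\le\nu(Q)+\Pr(E,\ Q_r=Q).$$

Let $M$ be the largest of the values $A_i|N_i|$ with $(r-2)\vee0\le i\le r$. Since $A_i\ge1$, equation (9) shows that every point of $Q_r$ is within $1+2M$ of $\xi_{r-1}$. If stage $r-1$ was a refinement, the same reasoning gives
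$$\langle\xi_{r-1}\rangle\le\langle\xi_{r-2}\rangle+1+2M=A_{r-1}+1+2M.$$
If it was a restart, then $\langle\xi_{r-1}\rangle=A_{r-1}$. We also have $\langle\xi_{r-1}\rangle=A_r$. In all cases,
$$\langle z_{Q_r}\rangle\le(A_{r-1}\wedge A_r)+2+4M.$$
On $E$, we have $1\le A_{r-1}\wedge A_r\le2^{r+2}M$, and so $\langle z_{Q_r}\rangle\le2^{r+4}M$.

Apply (5) to each of the at most three queries in $M$, conditionally on the history before that query. Together with (7), this gives
$$\Pr(E,\ Q_r=Q)\le\Pr\big(M\ge2^{-r-4}\langle z_Q\rangle\big)\le2^{-r}\nu(Q).$$
The law $\nu_r'$ of $\xi_r$, given a refinement, thus satisfies $\nu_r'\le(1+2^{-r})\nu$. It follows that
$$\pi_r=2^r\{\nu-(1-2^{-r})\nu_r'\}$$
is a probability measure. With this choice, the unconditional law of $\xi_r$ is $\nu$. ∎

*Proof of Theorem 3(i).* By the Borel–Cantelli lemma, there are almost surely finitely many restarts. By (8), the ideal error $V_r-t$ converges almost surely to a limit $W$, which depends only on the auxiliary randomness. In the ideal run,
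$$|V_r-t-\xi_r|\le2^{-r}+|N_r|\to0\quad\text{in probability}.$$
Hence $W\sim\nu$ by Lemma 5.

Now fix a value of the auxiliary randomness outside the exceptional null sets, and take any $r$ beyond the last restart. By Lemma 4, the actual and ideal runs agree through stage $r$ whenever $n$ is large enough and $\Omega_n$ is small enough. Applying (8) to both runs then gives
$$|n^\gamma(\tilde T_n-T_n)-W|\le2^{1-r}.$$
By Theorem 2(iii), the data satisfy the required bound on $\Omega_n$ with probability tending to one. Since $r$ can be arbitrarily large, integrating over the auxiliary randomness shows that $n^\gamma(\tilde T_n-T_n)\to W$ in probability. ∎

## Appendix D. Proof of Proposition 2

We use the notation of Appendix C with $q=2$. Constants depend only on $d$, $\varepsilon$ and $\tau$.

The vectors $v$ with $j(v)=0$ form a neighbourhood of the origin. Thus $\Psi(y)\ge c|y-s_0|-C$ for some $c>0$, and $e^{-\Psi}$ is integrable. By the definition of $j(v)$, changing one observation changes $\Psi$ by at most $\varepsilon/2$ at every point. The unnormalized density and its integral each change by a factor of at most $e^{\varepsilon/2}$. This proves $\varepsilon$-PDP.

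Next, $2^{j(v)/2}\le C(1+\|v\|_2)$. For $j(v)\le J$, (4) therefore gives
$$|v^\top(t-s_{j(v)})|\le C'\Omega_n(1+\|v\|_2^2).$$
Consider any sequence of datasets with $\Omega_n\to0$. For large $n$,
$$\Psi(t+z)\le C'\Omega_n+\frac{\|z\|_2^2}{2(\tau^2-2C'\Omega_n)}.$$
Since $J\to\infty$, the choice $v=z/\tau^2$ is eventually allowed, and it gives a matching lower bound. Hence
$$\Psi(t+z)\to\|z\|_2^2/(2\tau^2)\qquad\text{for every }z.$$
Moreover, $\Psi(t+z)\ge c|z|-C$ once $\Omega_n\le1$, because then $s_0=t$. By dominated convergence, the law of $Y-t$ tends to $\mathcal N(0,\tau^2I)$ in total variation.

By Theorem 2(iii), the conditional law of $\sqrt n(\tilde T_n-T_n)$ given the data therefore converges to $\mathcal N(0,\tau^2I)$ in total variation, in probability. Combining this with the central limit theorem for $T_n$ completes the proof. ∎
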